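# Culling from the Bottom: Patient Experimentation with Maintenance Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

When idle projects are costly to maintain and can be irreversibly discarded, optimal experimentation has no index representation. Forand (2010) solved the problem for two exponential projects and asked what happens in general bandits. I answer this question in the limit of a patient experimenter. There is any fixed number of projects, with a common maintenance cost, outcomes from a common one-parameter exponential family, and independent priors that are atomless and have full support and finite means. As the discount rate $r$ vanishes, the discarding dates of every optimal policy and its trial counts at those dates, divided by $\log(1/r)$, converge in probability to an explicit culling plan. Projects are discarded one at a time, from the worst upwards. Between discards, all but a vanishing fraction of trials go to the best project and to the *worst* one still maintained. A separable convex programme gives the dates, the trial counts and the regret. Any policy that orders trials by Gittins indices, whatever its discarding rule, falls short of the optimum by an amount of larger order than $\log(1/r)$.

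## 1 Introduction

A firm that keeps a shelved technology alive pays for staff and equipment while learning nothing about it. To stop paying, it must close the project, and to close it with confidence, it must first test it. Maintenance costs therefore give a reason to work on projects that are expected to fail.

Forand (2010) established this for two projects that are either good or bad, where one success ends the search. For some beliefs the optimal policy 'goes with the loser': it gives the weaker project a last chance and then discards it. He obtained a partial result for three projects and suggested that his arguments, which use the Gittins indices of the maintained projects, might extend to general bandits. This leaves two questions. Is going with the loser typical of optimal experimentation with noisy outcomes? And when there are many losers, which should be tested, for how long, and in what order?

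This paper answers both questions for a patient experimenter. There are $N$ projects with a common maintenance cost. Their outcomes belong to a one-parameter exponential family, and their mean payoffs have independent, atomless, full-support priors with finite means. The beta–Bernoulli, normal–normal and gamma–Poisson bandits are special cases. Let $r$ be the discount rate and $L=\log(1/r)$. Theorem 1 shows that as $r\to0$, every optimal policy behaves as follows, with probability tending to one and up to $o(L)$ trials.

*It discards the inferior projects one by one, starting with the worst. In each phase it tries only the best project and the worst one remaining. The projects in between are maintained but left idle.*

An example gives the magnitudes. Three projects have normal outcomes with standard deviation 21, there is no safe project, and maintenance costs 1 per idle project per period. Unknown to the experimenter, the second and third projects trail the best by 3 and 7. The Gittins index rule would give them at most about $98L$ and $18L$ trials. To first order, the optimal policy does the following.

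| Phase | Best | Runner-up | Worst | Ends with |
|---|---|---|---|---|
| 1 | $72L$ | $0$ | $24L$ | worst discarded at $96L$ |
| 2 | $222L$ | $147L$ | – | runner-up discarded at $465L$ |

The runner-up is ignored for as long as something worse is maintained. Moreover, each loser is tried *more* often than it would be if maintenance were free.

The result concerns exact solutions of the Bayesian problem, and this is the main difficulty. Ex ante regret can be dominated by rare near-ties, so knowing its leading term says nothing about behaviour at typical qualities. I instead modify an optimal policy on a chosen set of qualities while preserving its performance elsewhere. Irreversibility obstructs this, since a modification that has discarded a project cannot hand control back to a policy that needs it. The solution is to run the original policy on simulated copies of the discarded projects.

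Index policies are optimal without maintenance costs (Gittins 1979), and are known to fail with switching costs (Banks and Sundaram 1994). The logarithmic scale used here comes from Chernoff (1959) and Lai and Robbins (1985). Hu and Wei (1989) study irreversible allocation when the order of the arms is given in advance. Elimination algorithms such as that of Even-Dar et al. (2006) drop arms successively, but sample all survivors equally.

The closest asymptotic analysis is that of Qin and Russo (2024). Their experimenter pays a cost per trial until a single commitment date, and their efficient policies accumulate evidence against all inferior arms at the same rate. With two projects and no safe project, my regret constant is the one for their length–regret objective. With more projects, each discard lowers the running cost, and evidence is gathered against one loser at a time. Their criterion is also frequentist, and Bayes-optimal policies need not inherit frequentist rates (Komiyama 2022).

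Several tools are borrowed. The measure of evidence is that of Glynn and Juneja (2004) and Garivier and Kaufmann (2016), and Lemma 1 is a version of the posterior estimates in Russo (2020). Bounding a Bayes rule by inserting a fixed-length test goes back to Schwarz (1962), pilot samples to Kiefer and Sacks (1963), and pointwise asymptotic optimality to Bickel and Yahav (1967).

Section 2 describes the model, and Section 3 treats index policies as a benchmark. Section 4 contains the main result, and Section 5 develops its consequences. Proofs are in the Appendix.

## 2 Model

Time is discrete and there are $N\ge2$ risky projects. Trials of project $j$ yield independent outcomes with unknown mean $\mu_j$, its *quality*. Outcomes with mean $\lambda$ have density $\exp\{\theta(\lambda)z-\psi(\theta(\lambda))\}$ with respect to a fixed measure, and variance $V(\lambda)>0$. Here $\lambda$ ranges over an open interval $M$. Qualities are independent. Their priors may differ, but each is atomless, has support $M$ and has a finite first absolute moment.

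A safe project, labelled $0$, has known quality $\mu_0=s\in M$, is always available and needs no maintenance. A common direct cost of risky trials can be absorbed into $s$. I also allow the safe project to be absent, written $s=-\infty$. In that case at least one risky project must be kept, and terms involving project $0$ are omitted.

In period $t$ the experimenter chooses a set $S_t\subseteq S_{t-1}$ of risky projects to maintain, where $S_{-1}$ contains all of them. It then uses one project $a_t\in S_t\cup\{0\}$ and observes the outcome. Each idle maintained project costs $m>0$, so the mean flow payoff is $\mu_{a_t}-m|S_t\setminus\{a_t\}|$. The discount factor is $\beta=1-r$, and $L=\log(1/r)$. Strategies may randomise. Unless stated otherwise, limits are taken as $r\to0$ with everything else fixed.

Let $\mu^*=\max_{j\ge0}\mu_j$ and $\Delta_j=\mu^*-\mu_j$. Define flow regret, total regret and conditional regret by

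$$c_t=\Delta_{a_t}+m|S_t\setminus\{a_t\}|,\qquad Z=\sum_{t\ge0}\beta^tc_t,\qquad R(\mu)=\mathbf E[Z\mid\mu].$$

We have $0\le c_t\le G$, where $G=mN+\max_j\Delta_j$ is integrable. Maximising expected payoff is the same as minimising $\mathbf EZ$. The *loss* $\delta_r$ of a strategy is the amount by which $\mathbf EZ$ exceeds its infimum over strategies. Optimal strategies have $\delta_r=0$.

Let $T_j(t)$ be the number of periods before $t$ in which $j$ is used, and let $T(t)$ be the vector of these counts. Let $D_j=\inf\{t:j\notin S_t\}$ be the discarding date of $j$. Let $\mathcal H_t$ be the information available in period $t$, including the random seed.

Almost surely the qualities are distinct and differ from $s$. When describing behaviour at a given $\mu$, I label the risky projects so that $\mu_1>\dots>\mu_N$. The experimenter does not know these labels. The *losers* are the risky projects with $\mu_i<\mu^*$. They form the set $\Lambda=\{2,\dots,N\}$ if $\mu_1>s$, and $\Lambda=\{1,\dots,N\}$ otherwise.

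### 2.1 Preliminaries: Beliefs

Let $d(a,b)$ be the Kullback–Leibler divergence of the outcome law with mean $a$ relative to that with mean $b$. It is strictly convex in $a$ and vanishes at $a=b$. I use two standard facts:

$$\frac{\partial d(a,b)}{\partial b}=\frac{b-a}{V(b)},\qquad\qquad \frac{d(a,b)}{b-a}\ \text{ is strictly decreasing in } a<b. \tag{1}$$

I also use Chernoff's bound. If a quality is at most $a$, the average of $k$ outcomes is at least $b>a$ with probability at most $e^{-kd(b,a)}$, and symmetrically for lower tails. For an interval $I$, write $d(a,I)=\inf_{b\in I\cap M}d(a,b)$.

Draw each project's sequence of outcomes in advance, so that all strategies and all values of $r$ share one probability space. Let $\Pi_j^k$ be the posterior for project $j$ after its first $k$ outcomes. The posterior at a stopping time $t$ is the product of the $\Pi_j^{T_j(t)}$.

**Lemma 1.** *Almost surely, for every project $j$, every open interval $I$ meeting $M$ and every $K<\infty$, both*

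$$\log\Pi_j^k(I)\quad\text{and}\quad\log\int_I(1+|\lambda|)\,\Pi_j^k(d\lambda)$$

*equal $-k\,d(\mu_j,I)+o(L)$, uniformly over $k\le KL$. In particular, the mean of $\Pi_j^k$ tends to $\mu_j$ as $k\to\infty$.*

## 3 Benchmark: Following the Index

Call a strategy an *index strategy* if it always uses an available project with the highest Gittins index, computed without maintenance costs. Its discarding rule is unrestricted.

**Proposition 1.** *Consider any family of index strategies.*

*i. Almost surely on $\{\mu_1>s\}$, every loser $i$ satisfies $\limsup T_i(D_1)/L\le 1/d(\mu_i,\mu_1)$.*

*ii. For every $m>0$, $\delta_r/L\to\infty$.*

The index rule tries a loser just often enough to justify setting it aside. Discarding it on that evidence would require knowing the winner's quality almost exactly, which takes much longer than $L$ periods.

Part i reflects the interpretation of the index as an upper confidence bound (Chang and Lai 1987). The obstruction in part ii also underlies the result of Yang et al. (2024) that regret-minimising procedures identify the best arm slowly.

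## 4 Optimal Experimentation with Maintenance Costs

### 4.1 When to Discard: the Evidence Constraint

Fix $\mu$. A *plan* consists of a discarding order $\prec$ on $\Lambda$ and vectors $\nu^i\in\mathbf R_+^{N+1}$, $i\in\Lambda$, such that $i\prec j$ implies $\nu^i\le\nu^j$ and $\nu^j_i=\nu^i_i$. The vector $\nu^i$ lists the trial counts, in units of $L$, when $i$ is discarded. The *record* of a strategy is its realised order of discards, with ties broken by label, together with the vectors $T(D_i)/L$.

Let $p_i$ be the number of risky projects left after $i$ is discarded in the plan, and let $|\nu|$ be the sum of the coordinates of $\nu$. Adding up flow regret phase by phase gives the *cost* of the plan,

$$J=\sum_{i\in\Lambda}\Delta_i\nu^i_i+(\Delta_0+m)\max_{i\in\Lambda}\nu_0^i+m\sum_{i\in\Lambda:\,p_i\ge1}|\nu^i|. \tag{2}$$

Let

$$X_i=[\max\{\mu_i,s\},\mu^*],\qquad h_i(x)=\sum_{j\ge1:\,\mu_j>x}\nu^i_j\,d(\mu_j,x).$$

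A plan is *feasible* if

$$\nu^i_i\,d(\mu_i,x)+h_i(x)\ge1\qquad\text{for all } i\in\Lambda,\ x\in X_i. \tag{3}$$

The left side measures the evidence against the hypothesis that $i$ lies above $x$ and all its rivals lie below. Trials of any better risky project can contribute to it.

**Lemma 2.** *Suppose that $\delta_r=O(L)$ along a sequence $r\to0$. There is a subsequence with the following property for almost every realisation. Along any further subsequence on which $Z/L$ has a finite limit $z$,*

*i. the records are eventually bounded, and $D_1>1/r$ eventually if $\mu_1>s$;*

*ii. every limit point of the records is a feasible plan with $J\le z$.*

### 4.2 Which Project to Try: a Culling Rule

Let $e(x)=d(\mu_1,x)$ for $x<\mu_1$, and $e(x)=0$ otherwise. For $y\ge 0$ define

$$f_i(y)=\inf\{n\ge0:\ n\,d(\mu_i,x)+y\,e(x)\ge1\ \text{ for all }x\in X_i\},$$

with $\inf\emptyset=\infty$. This is the number of trials of $i$ needed to discard it when project 1 has had $y$ trials and no other project contributes. Consider the convex programme

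$$C(\mu)=\min_{0\le y_N\le y_{N-1}\le\cdots}\ \sum_{i\in\Lambda}\Big\{\big[\Delta_i+(i-1)m\big]f_i(y_i)+m\,y_i\Big\}. \tag{4}$$

Given a solution $y^*$, the *culling plan* discards the losers in the order $N,N-1,\dots$, with

$$\nu^{*i}_j=\begin{cases}f_j(y_j^*)&\text{if } j\ge i,\\ y_i^*&\text{if } j=1<i,\\ 0&\text{otherwise.}\end{cases} \tag{5}$$

**Proposition 2.** *For almost every $\mu$, programme (4) has a unique solution. The culling plan is feasible and costs $C(\mu)$, and every other feasible plan costs strictly more. If $\mu_1>s$, every feasible plan has $\nu^i_i>1/d(\mu_i,\mu_1)$ for all $i\in\Lambda$.*

If all risky projects are worse than the safe one, then $y^*=0$ and $f_i=1/d(\mu_i,s)$. Each project receives a single last chance, and the order is the shortest-job-first rule of Smith (1956).

When $\mu_1>s$, the lengths of these jobs depend on each other. Trying a middle project early is then tempting, because those trials are needed eventually and can also help to discard worse projects. Proposition 2 shows that this never pays.

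### 4.3 Optimal Experimentation Policy

It remains to show that optimal strategies attain the cost $C(\mu)$ at almost every $\mu$. The next lemma is the key step.

A *preliminary procedure* runs until a bounded stopping time $\tau$ and leaves a maintained set $S$. On the basis of $\mathcal H_\tau$ it names an *heir* $\ell\in S\cup\{0\}$ and decides whether to commit to the heir. Let $F$ be the event that it commits.

**Lemma 3.** *Let a strategy have conditional regret $R$ and loss $\delta_r$. Every preliminary procedure, with flow regret $c'_t$, satisfies*

$$\mathbf E[1_FR(\mu)]\le\mathbf E\sum_{t<\tau}c'_t+\frac1r\,\mathbf E\Big[1_F(\mu^*-\mu_\ell)+\max_{j\notin S}(\mu_j-\mu_\ell)^+\Big]+\delta_r. \tag{6}$$

*The maximum is over discarded risky projects, and is zero if there are none.*

The strategy's regret on the complement of $F$ does not appear in (6), however large it is. Applying (6) to procedures that imitate the culling plan gives the following bound.

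**Lemma 4.** *For every $\varepsilon>0$, almost all quality vectors can be partitioned into countably many Borel sets $U$ with the following property. The function $C$ is integrable on $U$, and there are functions $q_r(\mu)\in[0,1]$, tending to 1 almost surely on $U$, such that every family of strategies satisfies*

$$\mathbf E\big[q_r(\mu)Z/L\big]\le\mathbf E\big[1_U(C(\mu)+\varepsilon)\big]+\delta_r/L+o(1). \tag{7}$$

The main result follows.

**Theorem 1.** *In the model of Section 2, choose for each $r$ an optimal strategy, or any strategy with $\delta_r=o(L)$. Then, in probability under the joint law of qualities and outcomes,*

$$\frac{T(D_i)}{L}\to\nu^{*i}\quad\text{for every loser } i,\qquad\text{and}\qquad\frac ZL\to C(\mu).$$

*With probability tending to one, the losers are discarded at distinct dates in increasing order of quality, and if $\mu_1>s$ the best project is still maintained at date $1/r$.*

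Counts are nondecreasing in time. Hence a project of rank $1<j<N$ receives only $o(L)$ trials, in probability, until every worse project has been discarded. The theorem does not say how trials of the best and worst projects alternate within a phase.

The tolerance $o(L)$ cannot be relaxed to $O(L)$. A strategy that first tries every project $\lceil L\rceil$ times and then starts an optimal strategy has loss $O(L)$ and violates the conclusion.

## 5 Extensions

### 5.1 Going with the Loser Knowingly

Theorem 1 ranks projects by their true qualities. With at least three projects, the experimenter's own ranking is the same after a negligible initial period.

**Proposition 3.** *Under the assumptions of Theorem 1, let $N\ge3$. There are dates $t_r=o(L)$ such that, with probability tending to one, posterior means rank the risky projects correctly at every date $t\ge t_r$.*

Thus a positive fraction of every phase is spent on the project that the experimenter believes to be its worst.

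### 5.2 Normal Outcomes

Suppose that outcomes are normal with variance $\sigma^2$ and there is no safe project. The constraint defining $f_i$ becomes $1/n+1/y\le\Delta_i^2/(2\sigma^2)$. Put $\rho_i=\sqrt{i-1+\Delta_i/m}$. Minimising each term of (4) separately gives

$$y_i=\frac{2\sigma^2}{\Delta_i^2}(1+\rho_i),\qquad f_i(y_i)=\frac{2\sigma^2}{\Delta_i^2}\Big(1+\frac1{\rho_i}\Big).$$

If $y_N\le\dots\le y_2$, these values solve (4), and

$$C(\mu)=2\sigma^2\sum_{i=2}^N\frac{\big(\sqrt m+\sqrt{\Delta_i+(i-1)m}\big)^2}{\Delta_i^2}.$$

The example in the introduction has $\rho_2=2$, $\rho_3=3$ and $C=1170$. The winner serves as a shared control, and the ratio $\rho_i$ resembles Dunnett's (1955) square-root rule.

If the $y_i$ are not ordered in this way, as happens when two losers have nearly equal qualities, an order constraint in (4) binds. Some loser then receives a last chance during which even the winner has only $o(L)$ trials.

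### 5.3 Small Maintenance Costs

Without maintenance costs, the regret coefficient of Lai and Robbins (1985) is $\sum_{i\ge2}\kappa_i$, where $\kappa_i=\Delta_i/d(\mu_i,\mu_1)$. Maintenance raises it in proportion to the square root of $m$.

**Proposition 4.** *Fix distinct qualities with $\mu_1>s$. As $m\to0$,*

$$C(\mu)=\sum_{i=2}^N\kappa_i+\sqrt{\frac{2m}{V(\mu_1)}}\ \sum_{i=2}^N\kappa_i^{3/2}+o(\sqrt m).$$

## 6 Conclusion

For a patient experimenter in the bandits studied here, going with the loser occurs for every positive maintenance cost and almost every profile of qualities. In this respect Forand's finding extends to any number of projects. The role of the Gittins index does not extend: no discarding rule can repair the index order of trials.

The characterisation is a limit result, with no rate of convergence. It does not cover priors with atoms, such as Forand's two-point priors. Correlated qualities and project-specific maintenance costs also remain open, since Lemma 3 uses both independence and the equality of costs.

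## References

Banks, J. and R. Sundaram (1994). Switching costs and the Gittins index. *Econometrica 62*, 687–694.

Bickel, P. and J. Yahav (1967). Asymptotically pointwise optimal procedures in sequential analysis. *Proceedings of the Fifth Berkeley Symposium 1*, 401–413.

Chang, F. and T. Lai (1987). Optimal stopping and dynamic allocation. *Advances in Applied Probability 19*, 829–853.

Chernoff, H. (1959). Sequential design of experiments. *Annals of Mathematical Statistics 30*, 755–770.

Dunnett, C. (1955). A multiple comparison procedure for comparing several treatments with a control. *Journal of the American Statistical Association 50*, 1096–1121.

Even-Dar, E., S. Mannor, and Y. Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research 7*, 1079–1105.

Forand, J. G. (2010). Keeping your options open. RCER Working Paper 557. Revised version in *Journal of Economic Dynamics and Control 53* (2015), 47–68.

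Garivier, A. and E. Kaufmann (2016). Optimal best arm identification with fixed confidence. *Conference on Learning Theory*.

Gittins, J. (1979). Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B 41*, 148–177.

Glynn, P. and S. Juneja (2004). A large deviations perspective on ordinal optimization. *Winter Simulation Conference*.

Hu, I. and C. Z. Wei (1989). Irreversible adaptive allocation rules. *Annals of Statistics 17*, 801–823.

Kiefer, J. and J. Sacks (1963). Asymptotically optimum sequential inference and design. *Annals of Mathematical Statistics 34*, 705–750.

Komiyama, J. (2022). Suboptimal performance of the Bayes optimal algorithm in frequentist best arm identification. arXiv:2202.05193.

Lai, T. and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics 6*, 4–22.

Qin, C. and D. Russo (2024). Optimizing adaptive experiments: A unified approach to regret minimization and best-arm identification. arXiv:2402.10592.

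Russo, D. (2020). Simple Bayesian algorithms for best-arm identification. *Operations Research 68*, 1625–1647.

Schwarz, G. (1962). Asymptotic shapes of Bayes sequential testing regions. *Annals of Mathematical Statistics 33*, 224–236.

Smith, W. (1956). Various optimizers for single-stage production. *Naval Research Logistics Quarterly 3*, 59–66.

Yang, J., V. Tan, and T. Jin (2024). Best arm identification with minimal regret. arXiv:2409.18909.

## A Appendix

Proposition 1 is proved after Theorem 1, since it uses Lemmas 2 and 4 and Proposition 2.

**Proof of Lemma 1.** Let $\bar z_k\to\mu_j$ be the average of the first $k$ outcomes. The log-likelihood ratio of $\lambda$ against $\mu_j$, divided by $k$, is

$$-d(\mu_j,\lambda)+[\theta(\lambda)-\theta(\mu_j)](\bar z_k-\mu_j).$$

It converges locally uniformly to $-d(\mu_j,\lambda)$. It increases for $\lambda<\bar z_k$ and decreases for $\lambda>\bar z_k$, so its supremum over $I\cap M$ converges to $-d(\mu_j,I)$.

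Hence the integral of the likelihood ratio over $I$, against any finite measure with support $M$, is $\exp\{-kd(\mu_j,I)+o(k)\}$. The supremum gives the upper bound, and a small interval around a near-minimiser gives the lower bound. Apply this to the prior and to the prior weighted by $1+|\lambda|$. Taking $I=M$ shows that the normalising constant is $e^{o(k)}$.

For each fixed $k$ both logarithms are almost surely finite. So the $o(k)$ errors are $o(L)$ uniformly over $k\le KL$. The last claim follows by taking $I=(\mu_j+\eta,\infty)$ and $I=(-\infty,\mu_j-\eta)$ for small $\eta>0$. □

**Proof of Lemma 2.** *Step 1: mistaken discards are rare.* In this step labels are fixed and are not ranks. Take a risky project $i$ and points $a<b$ of $M$ with $a>s$. Let

$$B=\{\mu_i>b,\ \ \mu_j<a\text{ for all }j\ne i\}.$$

I claim that

$$\mathbf E[\beta^{D_i}1_B]=O(rL). \tag{8}$$

Choose $a<a'<x<b'<b$. Let $k=\lceil AL\rceil$, where $A\min\{d(a',x),d(b',x)\}\ge1$. Modify the strategy as follows. When it is about to discard $i$ from a maintained set $S$, postpone that period's decisions and try each project in $S$ another $k$ times. The test is passed if the new average of $i$ exceeds $b'$ and all the other new averages are below $a'$. If it is passed, keep only $i$ and use it forever. Otherwise resume the original strategy, ignoring the test.

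Condition on $\mu$ and $\mathcal H_{D_i}$. Let $q$ be the probability of passing, and let $W\ge0$ be the original strategy's expected continuation regret. Delay can only reduce the present value of regret. So the modification raises continuation regret by at most

$$NkG+q\,(\Delta_i/r-W).$$

If $\mu_i\le x$, or $\mu_j\ge x$ for some $j\in S\setminus\{i\}$, then $q\le r$ and the second term is at most $G$. Otherwise $i$ is better than every project that the original strategy can still use, so $W\ge\Delta_i/r$. On $B$ we have $W\ge(\Delta_i+b-a)/r$, and Chernoff's bound gives $q\ge1/2$ uniformly for small $r$. Taking expectations,

$$-\delta_r\le(Nk+1)\mathbf EG-\frac{b-a}{2r}\,\mathbf E[\beta^{D_i}1_B],$$

which proves (8).

By (8), $\beta^{D_i}\mathbf P(B\mid\mathcal H_{D_i})/(rL^2)\to0$ in probability. Choose a subsequence along which this convergence is almost sure for every $i$ and all rational $a,b$.

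*Step 2: limits of records.* Fix such a realisation at which Lemma 1 also holds. Relabel by rank, and suppose that $Z/L\to z<\infty$. Let $\gamma>0$ be the smallest of $m$ and the positive gaps $\Delta_j$.

While a loser $i$ is maintained, $c_t\ge\gamma$. So $\gamma(1-\beta^{D_i})/r\le Z=O(L)$, which gives $D_i=O(L)$. If $\mu_1>s$, then also $\gamma\beta^{D_1}/r\le Z$. Thus $\beta^{D_1}\to0$, and $D_1>1/r$ eventually. This proves part i.

The undiscounted regret before date $\max_{i\in\Lambda}D_i$ is $L$ times the cost of the record. The discount factor at that date tends to 1. Hence any limit point $\nu$ is a plan with $J\le z$.

For each loser $i$, eventually $\mathbf P(B\mid\mathcal H_{D_i})\le rL^2$. Taking logarithms and applying Lemma 1 gives

$$\nu^i_i\,d\big(\mu_i,(b,\infty)\big)+\sum_{j\ge1,\,j\ne i}\nu^i_j\,d\big(\mu_j,(-\infty,a)\big)\ge1.$$

Letting $a$ and $b$ decrease to any $x\in X_i$ yields (3). □

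**Proof of Proposition 2.** Substitution shows that the culling plan built from any solution of (4) is feasible and costs $C(\mu)$.

Suppose first that $\mu_1<s$. Then $X_i=\{s\}$ and $y^*=0$, and (3) says that $\nu^i_i\ge1/d(\mu_i,s)$. Since $|\nu^i|\ge\sum_{j\preceq i}\nu^j_j$,

$$J\ge\sum_i\frac{\Delta_i+mp_i}{d(\mu_i,s)}.$$

Equality requires that the safe project is unused and that each project is tried only in its own phase, and no more than necessary. As $1/d(\mu_i,s)$ is strictly increasing in $\mu_i$, the rearrangement inequality shows that worst-first is the unique best order.

From now on let $\mu_1>s$.

*Step 1: the functions $f_i$.* By continuity in $x$,

$$f_i(y)=\sup_{x\in X_i,\ x>\mu_i}\frac{1-y\,e(x)}{d(\mu_i,x)}. \tag{9}$$

So $f_i$ is positive, convex, nonincreasing and lower semicontinuous. It is finite when $y\,e(\mu_i)>1$. The objective in (4) is at least $m\sum y_i$, so a solution exists.

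Suppose that $n=f_i(y)<\infty$. The minimum of $n\,d(\mu_i,x)+y\,e(x)$ over $X_i$ equals 1. By (1), it is attained only at

$$x_i(y)=\max\Big\{s,\ \frac{n\mu_i+y\mu_1}{n+y}\Big\}. \tag{10}$$

This point lies in $(\mu_i,\mu_1)$, because $n>0$ and because $y=0$ is possible only if $s>\mu_i$. Since the minimum is not at $\mu_1$,

$$f_i(y)>1/d(\mu_i,\mu_1). \tag{11}$$

The point $x_i(y)$ attains the supremum in (9). Hence $-g_i(y)$ is a subgradient of $f_i$ at $y$, where

$$g_i(y)=\frac{e(x_i(y))}{d(\mu_i,x_i(y))}.$$

It follows that $f_i(y)-f_i(y')=\int_y^{y'}g_i$ for $y'\ge y$.

*Step 2: comparing two losers.* Let $\mu_i>\mu_j$ and $f_i(y)<\infty$. I claim that

$$f_i(y)>f_j(y)\quad\text{and}\quad(\Delta_i+a)g_i(y)\ge(\Delta_j+a)g_j(y)\ \text{ for all }a\ge0. \tag{12}$$

Let $\Omega=\{x\in M\cap[s,\mu_1]:y\,e(x)<1\}$. Every $x\in\Omega$ exceeds $\mu_i$. Indeed, if $s\le x\le\mu_i$, then $\mu_i\in X_i$ and $y\,e(x)\ge y\,e(\mu_i)\ge1$. So for both projects the supremum in (9) can be taken over $\Omega$. There $d(\mu_i,x)<d(\mu_j,x)$. Thus $f_j(y)$ is finite, and evaluation at $x_j=x_j(y)$ gives the first claim.

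By (1), the ratio $d(\mu_j,x)/d(\mu_i,x)$ has a negative logarithmic derivative on $\Omega$. The maximand for $i$ is the maximand for $j$ times this ratio, so $x_i(y)\le x_j$. Since $e(x)/d(\mu_i,x)$ is decreasing on $\Omega$,

$$(\Delta_i+a)g_i(y)\ \ge\ e(x_j)\frac{\mu_1+a-\mu_i}{d(\mu_i,x_j)}\ \ge\ e(x_j)\frac{\mu_1+a-\mu_j}{d(\mu_j,x_j)}\ =\ (\Delta_j+a)g_j(y).$$

The second inequality holds because, for $x\le\mu_1$,

$$\frac{\mu_1+a-\lambda}{d(\lambda,x)}=\frac{\mu_1+a-x}{d(\lambda,x)}+\frac{x-\lambda}{d(\lambda,x)}\quad\text{is strictly increasing in }\lambda<x. \tag{13}$$

*Step 3: replacing middle projects by the winner.* Take any feasible plan. Let

$$w_k=\nu^k_1+\sum_{j\succ k}\nu^k_j$$

be the trials received, by the time $k$ is discarded, by the risky projects that survive it. I claim that

$$w_k\,e(x)\ge\min\{1,h_k(x)\}\qquad\text{for all }x\in M\cap[s,\mu_1]. \tag{14}$$

Let $v=\max\{s,\max_{j\preceq k}\mu_j\}$. If $x\ge v$, only survivors contribute to $h_k(x)$, and each contributor has $d(\mu_j,x)\le e(x)$. So $w_ke(x)\ge h_k(x)$. If $x<v$, then $v=\mu_j>s$ for some $j\preceq k$, and (3) for $j$ at the point $\mu_j$ gives $h_j(v)\ge1$. Therefore

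$$w_ke(x)\ge w_ke(v)\ge h_k(v)\ge h_j(v)\ge1.$$

This proves (14).

Put $y_i=\min_{k\succeq i}w_k$, which is nondecreasing along $\prec$. As $h_k\ge h_i$ for $k\succeq i$, (14) gives $y_ie(x)\ge\min\{1,h_i(x)\}$. Together with (3), this implies $\nu^i_i\ge f_i(y_i)$. The last claim of the proposition now follows from (11).

Substituting $|\nu^i|=\nu^i_0+\sum_{j\preceq i}\nu^j_j+w_i$ in (2),

$$J\ \ge\ \sum_i\big\{(\Delta_i+mp_i)\nu^i_i+mw_i\big\}\ \ge\ \sum_i\big\{(\Delta_i+mp_i)f_i(y_i)+my_i\big\}. \tag{15}$$

*Step 4: the order.* Suppose that $i\prec j$ and $\mu_i>\mu_j$. Their positions carry pairs $(p,y)$ and $(p',y')$ with $p>p'$ and $y\le y'$. Exchange the two projects, leaving these pairs in place. The last sum in (15) falls by

$$m(p-p')\big[f_i(y)-f_j(y)\big]+\int_y^{y'}\big[(\Delta_i+mp')g_i-(\Delta_j+mp')g_j\big],$$

which is strictly positive by (12). Finitely many exchanges lead to the worst-first order, in which $p_i=i-1$. Hence $J\ge C(\mu)$.

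Suppose that $J=C(\mu)$. Then the order is worst-first, the safe project is unused, $y$ solves (4), $w_i=y_i$ and $\nu^i_i=f_i(y_i)$. At $x=x_i(y_i)$, condition (3) then reads $h_i(x)\ge w_ie(x)$. Only survivors contribute to $h_i(x)$, and those other than project 1 contribute strictly less than $e(x)$ per trial. They have therefore had no trials, and the plan is (5).

*Step 5: uniqueness.* Suppose that $y\ne y'$ both solve (4). By convexity, each $f_j$ is affine between $y_j$ and $y_j'$. If these differ, then $g_j$, and hence $x_j$, is constant strictly between them. The weighted average in (10) is strictly increasing in $y$. So $x_j=s>\mu_j$ there, and $f_j$ has slope $-e(s)/d(\mu_j,s)$.

Choose a point $\bar y$ inside the segment from $y$ to $y'$ at which two coordinates agree only if they agree along the whole segment. Fix $i$ with $y_i\ne y'_i$, and let $Q=\{j:\bar y_j=\bar y_i\}$. The coordinates in $Q$ are positive and can be moved together slightly in either direction. Optimality requires

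$$\sum_{j\in Q}\frac{[\Delta_j+(j-1)m]\,e(s)}{d(\mu_j,s)}=m|Q|.$$

For a given ranking and a given $Q$, the left side is strictly increasing in $\mu_i$, by (13). Since the priors are independent and atomless, the equation holds with probability zero. □

**Proof of Lemma 3.** Call the given strategy $\pi$, and construct another one as follows. Run the preliminary procedure. On $F$, discard everything except $\ell$ and use $\ell$ forever.

Off $F$, draw $\tilde\mu_j$ independently from the current posterior for each discarded $j$. Set $\tilde\mu_j=\mu_j$ for all other projects. The posterior is a product measure, so $\tilde\mu$ and $\mu$ have the same law given $\mathcal H_\tau$.

Start $\pi$ from the empty history. When it calls for a project in $S\cup\{0\}$, use that project and report the outcome to $\pi$. When it calls for a discarded project $j$, report a simulated outcome with mean $\tilde\mu_j$ and actually use $\ell$. Conditional on $\mathcal H_\tau$ and $\tilde\mu$, this is a run of $\pi$ at qualities $\tilde\mu$. Let $\tilde S_t$ and $\tilde c_t$ be its maintained set and flow regret.

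Actually maintain $\tilde S_t\cap S$ and, if $\ell$ is risky, also maintain $\ell$ for as long as $\tilde S_t\not\subseteq S$. These sets decrease over time and permit the prescribed trials. There are never more idle projects than in the simulation:

- If $\tilde S_t\subseteq S$, the real and simulated choices coincide.
- If not, and $\ell$ is risky, the real set has at most $|\tilde S_t|$ members, and a risky project is used whenever the simulation uses one.
- If not, and $\ell=0$, the real set has at most $|\tilde S_t|-1$ members.

The real flow regret is therefore at most

$$\tilde c_t+(\mu^*-\tilde\mu^*)+\max_{j\notin S}(\tilde\mu_j-\tilde\mu_\ell)^+.$$

Given $\mathcal H_\tau$, the middle term has mean zero, and $\sum\beta^t\tilde c_t$ has mean $\mathbf E[R(\mu)\mid\mathcal H_\tau]$. Using $\beta^\tau\le1$ and the nonnegativity of regret, the new strategy has expected regret at most

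$$\mathbf E\sum_{t<\tau}c'_t+\frac1r\,\mathbf E\Big[1_F(\mu^*-\mu_\ell)+\max_{j\notin S}(\mu_j-\mu_\ell)^+\Big]+\mathbf E[1_{F^c}R(\mu)].$$

This is at least $\mathbf ER(\mu)-\delta_r$. Subtracting the finite quantity $\mathbf E[1_{F^c}R(\mu)]$ gives (6). □

**Proof of Lemma 4.** *Step 1: the partition.* A *schedule* consists of:

- a labelling of the risky projects;
- a guess, either '$\mu_1>s$' or '$\mu_1<s$', which fixes $\Lambda$;
- rationals $n_i>0$ and $0\le y_N\le y_{N-1}\le\cdots$ for $i\in\Lambda$, with $y=0$ under the second guess;
- a rational $\eta>0$, with $s\pm\eta\in M$ if $s$ is finite.

A schedule *suits* $\mu$ if its labelling ranks $\mu$ correctly, its guess is correct, $|\mu_1-s|>\eta$, and

$$n_i\,d\big(\mu_i,(x-\eta,\infty)\big)+y_i\,d\big(\mu_1,(-\infty,x+\eta)\big)>1\qquad\text{for all }i\in\Lambda,\ x\in X_i. \tag{16}$$

Its cost is $\hat J(\mu)=\sum_{i\in\Lambda}\{[\Delta_i+(i-1)m]n_i+my_i\}$.

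Condition (16) implies $n_i\ge f_i(y_i)$, so $\hat J\ge C$. Conversely, scale up the numbers $f_i(y_i^*)$ and $y^*_i$ slightly, round them up to rationals in the same order, and take $\eta$ small. Since $X_i$ is compact, this gives schedules that suit $\mu$ with cost arbitrarily close to $C(\mu)$.

There are countably many schedules, so $C$ is Borel. Assign each $\mu$ to the first schedule that suits it with $\hat J\le C+\varepsilon$. This defines the partition. On each cell, $C\le\hat J$ is bounded by a multiple of $G$.

*Step 2: the procedure.* Fix a cell $U$, and use the labels of its schedule. Put $u(\mu)=\max\{\mu_1,s\}$ under the first guess, and $u(\mu)=s$ under the second.

1. Try each risky project $\lceil\sqrt L\rceil$ times. If the posterior probability of $U$ is at most $1/2$, stop with $\ell=1$.

2. Take $i\in\Lambda$ in decreasing order. Bring the number of trials of project 1 in this stage up to $\lceil y_iL\rceil$, and try $i$ another $\lceil n_iL\rceil$ times. Discard $i$ if
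$$\mathbf E\big[(\mu_i+\eta-u(\mu))^+\mid\mathcal H_t\big]\le r. \tag{17}$$
If (17) fails, go directly to stage 3.

3. Under the second guess, set $\ell=0$. If there is no safe project, set $\ell=1$. Otherwise try project 1 another $\lceil AL\rceil$ times, and set $\ell=1$ if the average of these outcomes exceeds $s$ and $\ell=0$ if not. Here $A$ satisfies
$$A\min\{d(s,s-\eta),\,d(s,s+\eta),\,d(s+\eta,s)\}>1.$$

The procedure lasts at most a constant times $L$ periods. It commits on the event

$$F=\big\{\mathbf E[\mu^*-\mu_\ell\mid\mathcal H_\tau]\le Nr\big\}.$$

*Step 3: the error term.* By Chernoff's bound, given any $\mu$, the probability of reaching stage 3 and choosing an heir with $\mu_\ell<u(\mu)-\eta$ is at most $r$. Outside that event, $(\mu_j-\mu_\ell)^+\le(\mu_j+\eta-u(\mu))^+$ for every discarded $j$. Applying (17) at each discarding date,

$$\mathbf E\max_{j\notin S}(\mu_j-\mu_\ell)^+\le Nr+r\,\mathbf EG.$$

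With the definition of $F$, the second term on the right of (6) is at most $2N+\mathbf EG$.

*Step 4: the typical run.* The outcome sequences determine $\mu$. By martingale convergence, the posterior probability in stage 1 therefore tends almost surely to $1_U(\mu)$. For small $r$, the procedure stops at stage 1 if $\mu\notin U$ and continues if $\mu\in U$.

Let $\mu\in U$ and $i\in\Lambda$, and write $\lambda$ for the variable of posterior integration. Choose points $x_0<\dots<x_K$ running from one end of $X_i$ to the other in steps of at most $\eta$. The integrand in (17) vanishes outside $\{\lambda_i>u(\lambda)-\eta\}$. According to the position of $u(\lambda)$, this set is covered by

$$\{\lambda_i>x_k-\eta,\ \lambda_1<x_k+\eta\}\ \ (k<K),\qquad\{\lambda_i>\mu^*-\eta\},\qquad\{\lambda_1<\mu_i\}.$$

The last set is needed only if $\mu_i>s$. Under the second guess only the middle set is needed.

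The integrand is at most a constant times $(1+|\lambda_i|)(1+|\lambda_1|)$ under the first guess, and a constant times $1+|\lambda_i|$ under the second. Apply Lemma 1, using (16) at $x_k$, at $\mu^*$ and at $\mu_i$ respectively. Once $i$ has had at least $n_iL$ trials and project 1 at least $y_iL$, each set contributes at most $r^{1+\zeta+o(1)}$, for some $\zeta>0$. Hence, for small $r$, (17) holds when it is checked and again at date $\tau$. In particular, stage 2 is completed.

Under the second guess, $\lambda^*-s\le\sum_i(\lambda_i-s)^+$, so $F$ occurs. Under the first guess, $\ell=1$ for small $r$ by the strong law of large numbers, and

$$\lambda^*-\lambda_1\le(s-\lambda_1)^++\sum_{i\ge2}(\lambda_i-u(\lambda))^+.$$

The first term is zero without a safe project. With one, its posterior mean is eventually at most $r$, by Lemma 1 and $A\,d(\mu_1,s)>1$. So $F$ again occurs. Consequently $q_r(\mu)=\mathbf P(F\mid\mu)\to1$ almost surely on $U$.

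On such a run stage 1 costs $o(L)$, stage 2 costs $L\hat J(\mu)+O(1)$, and stage 3 costs nothing. Thus $L^{-1}\sum_{t<\tau}c'_t\to1_U\hat J$ almost surely. The left side is bounded by a multiple of $G$, so expectations converge as well. Finally, $\mathbf E[1_FR(\mu)]=\mathbf E[q_r(\mu)Z]$, and dividing (6) by $L$ gives (7). □

**Proof of Theorem 1.** By Lemma 2 and Proposition 2, every sequence $r\to0$ has a subsequence along which $\liminf Z/L\ge C$ almost surely. Hence $(C-Z/L)^+\to0$ in probability.

Fix $\varepsilon>0$ and a cell $U$ from Lemma 4. The variables $(C-Z/L)^+$ and $(1-q_r)C$ are bounded by $C$, so their integrals over $U$ tend to zero. Since $\delta_r=o(L)$, inequality (7) gives

$$\limsup\mathbf E\big[1_U\,q_r\,|Z/L-C|\big]\le\varepsilon\,\mathbf P(U).$$

As $q_r\to1$ on $U$,

$$\limsup\mathbf E\big[1_U\min\{1,|Z/L-C|\}\big]\le\varepsilon\,\mathbf P(U).$$

Each of these expectations is at most $\mathbf P(U)$, so the bounds may be summed over the cells. Letting $\varepsilon\to0$ shows that $Z/L\to C$ in probability.

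Given any sequence $r\to0$, pass to a subsequence along which this convergence is almost sure and Lemma 2 applies. Almost surely the records are eventually bounded, and all their limit points are feasible plans of cost at most $C$. By Proposition 2, the records converge to the culling plan. The discarding dates $|\nu^{*i}|$ of that plan are strictly increasing along the worst-first order, and Lemma 2 gives the claim about $D_1$. Since every sequence has such a subsequence, the conclusions hold in probability. □

**Proof of Proposition 1.** A project's index exceeds $x$ if and only if $\mathbf E\sum_{t<\tau}\beta^t(\lambda-x)>0$ for some stopping time $\tau\ge1$ of its own trials, where $\lambda$ is its quality and the expectation uses its current posterior.

For part i, fix a realisation with $\mu_1>s$, a loser $i$, and $x\in(\mu_i,\mu_1)$. I first show that for small $r$ the index of project 1 exceeds $x$ at every trial count. At all but finitely many counts its posterior mean exceeds $x$, by Lemma 1, and $\tau=1$ suffices.

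At each remaining count the posterior has full support. By martingale convergence, there is some $l\ge1$ such that the posterior mean $\bar\lambda_l$ after $l$ more trials exceeds $x$ with positive probability. Run $l$ trials, and continue forever exactly in that event. This yields at least

$$-l\,\mathbf E|\lambda-x|+\beta^l\,\mathbf E(\bar\lambda_l-x)^+/r,$$

which is positive for small $r$.

For project $i$, every $\tau\ge1$ yields at most $\mathbf E(\lambda-x)+\mathbf E(\lambda-x)^+/r$. At the count $\lceil(1+\varepsilon)L/d(\mu_i,x)\rceil$, Lemma 1 shows that this bound tends to $\mu_i-x<0$. The index of $i$ is then at most $x$, so $i$ receives no further trial while project 1 is maintained. Letting $\varepsilon\to0$ and $x\to\mu_1$ proves part i.

For part ii, suppose that $\delta_r=O(L)$ along some sequence, and pass to the subsequence in Lemma 2. Fatou's lemma and (7), applied on each cell, give $\liminf Z/L<\infty$ almost surely. The event $\{\mu_1>s\}$ has positive probability. On it, Lemma 2 gives a feasible limit plan, along a subsequence on which project 1 outlives every loser. Proposition 2 gives $\nu^i_i>1/d(\mu_i,\mu_1)$ for this plan, contradicting part i. □

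**Proof of Proposition 3.** Let $Y_r$ be the number of periods before $D_N$ spent on the safe project or on ranks $2,\dots,N-1$. By Theorem 1, $Y_r/L\to0$ in probability, while $D_N/L$ has a positive limit. Choose integers $t_r\to\infty$ with $t_r=o(L)$ and $Y_r/t_r\to0$ in probability.

Fix a risky project $j$ by its original label, and fix an integer $k$. Construct two copies of the model that share the random seed, the first $k$ outcomes of $j$, and the qualities and outcomes of all other projects. Let the copies be conditionally independent given these shared data. The event $E_r=\{T_j(t_r)\le k\}$ depends only on the shared data. On it, the two copies make the same choices before $t_r$.

Let $E'$ be the event that $j$ is the best risky project in the first copy and the worst in the second. By full support, its conditional probability $p$ given the shared data is almost surely positive. It does not depend on $r$.

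On $E'$, every other risky project has a middle rank in at least one copy, since $N\ge3$. So on $E_r\cap E'$, either $D_N<t_r$ in some copy, or $t_r$ is at most $k$ plus the sum of the two values of $Y_r$. Both events have vanishing probability. Hence $\mathbf E[1_{E_r}p]\to0$, and therefore $\mathbf P(E_r)\to0$.

Thus every $T_j(t_r)$ tends to infinity in probability. The claim follows because the qualities are distinct and the mean of $\Pi_j^k$ converges almost surely to $\mu_j$. □

**Proof of Proposition 4.** Write $d_i=d(\mu_i,\mu_1)$ and $V=V(\mu_1)$. In (9) only points with $y\,e(x)<1$ matter. For these, $\xi=\mu_1-x$ tends to zero uniformly as $y\to\infty$. By (1),

$$\frac{1-y\,e(x)}{d(\mu_i,x)}-\frac1{d_i}=\frac{(1+o(1))\,\Delta_i\xi-(1+o(1))\,y\,d_i\xi^2/2}{Vd_i^2}.$$

Maximising over $\xi$ gives

$$\Delta_if_i(y)=\kappa_i+\frac{\kappa_i^3+o(1)}{2Vy}.$$

For bounded $y$, the difference $\Delta_if_i(y)-\kappa_i$ is bounded away from zero, by (11) and monotonicity. So the minimum over $y\ge0$ of the $i$th term of (4) is

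$$\kappa_i+\sqrt{2m/V}\,\kappa_i^{3/2}+o(\sqrt m).$$

This value is attained, up to $o(\sqrt m)$, at $y_i=\sqrt{\kappa_i^3/(2Vm)}$. By (1), $\kappa_i$ is increasing in $\mu_i$, so these choices satisfy the order constraints in (4). Summing over $i$ completes the proof. □
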